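\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\sinc}{sinc}

\title{Contour-integral based quantum eigenvalue transformation:\\ a short proof by sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and An bounded the number of queries and ancilla qubits needed to prepare a state proportional to $f(A)\ket{\psi}$, when $f$ is holomorphic inside a contour around the spectrum of $A$ and the resolvent is bounded on that contour. Their proof combines a quadrature estimate, a polynomial approximation of $1/x$, and the quantum singular value transformation. We prove their theorem without any of the three. A trigonometric identity expresses $f(A)$ exactly as an average of blocks of Grover iterates, and a variance bound shows that a random sample of them is enough. The circuit is drawn at random and succeeds with probability at least $1/2$, as the problem requires. As in the original, its parameters are set using the value of $\|f(A)\ket{\psi}\|$ or a lower bound on it. The Lipschitz constant of $f$ and the curvature of the contour drop out of the bounds.
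\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks in scientific computation, such as solving linear differential equations, amount to applying a function of a matrix to a vector. If the matrix is not normal, such a function is in general not a transformation of the singular values, so the quantum singular value transformation (QSVT)~\cite{GSLW} does not apply directly. Cauchy's formula offers a way around this, since it reduces any holomorphic function to matrix inverses. Takahira, Ohashi, Sogabe and Usuda~\cite{TOSU20,TOSU22} built quantum algorithms on this reduction, and Jiang and An~\cite{JA} gave complexity bounds for general functions and contours.

This work gives a short and elementary proof of the main theorem of~\cite{JA}. Apart from Cauchy's formula and amplitude amplification, it uses only basic Fourier series, linear algebra and probability.

\subsection{Problem statement}\label{sec:problem}

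Let $A\in\mathbb{C}^{N\times N}$ and let $\ket{\psi}$ be a unit vector. We are given a unitary $U_\psi$ with $U_\psi\ket{0}=\ket{\psi}$ and an $(\alpha,a,0)$-block-encoding $U_A$ of $A$, that is, a unitary with $(\bra{0^a}\otimes I)U_A(\ket{0^a}\otimes I)=A/\alpha$. A query is one use of an oracle or its inverse, possibly controlled. Gates that do not involve the oracles are not counted, and neither is classical computation or sampling.

\begin{definition}[Quantum matrix function problem~\cite{JA}]\label{def:problem}
Given $0<\epsilon\le 1/2$, output with probability at least $1/2$ a state within Euclidean distance $\epsilon$ of $f(A)\ket{\psi}/\|f(A)\ket{\psi}\|$.
\end{definition}

The following assumptions hold throughout.
\begin{itemize}
\item $\Gamma$ is a positively oriented, rectifiable, simple closed curve of length $l$. It lies in the disk $|z|\le R$ and encloses the eigenvalues of $A$.
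\item $f$ is holomorphic inside $\Gamma$ and continuous up to $\Gamma$.
\item $|f(z)|\le B$ and $\|(zI-A)^{-1}\|\le\gamma$ for all $z\in\Gamma$.
\item $F$ is a known number with $0<F\le\|f(A)\ket{\psi}\|$.
\end{itemize}
The algorithm of~\cite{JA} sets its parameters using $F=\|f(A)\ket{\psi}\|$.

\subsection{Main results}

\begin{result}[Informal version of Theorem~\ref{thm:main}]
Under the assumptions above, a randomly drawn circuit solves the problem of Definition~\ref{def:problem} with
\[
\OO\!\left(\frac{Bl\gamma^2(\alpha+R)}{F}\log\frac{Bl\gamma}{F\epsilon}\right)\ \text{queries to }U_A,
\qquad
\OO\!\left(\frac{Bl\gamma}{F}\right)\ \text{queries to }U_\psi,
\]
and $a+2+\OO\big(\log\frac{Bl\gamma}{F\epsilon}\big)$ ancilla qubits.
\end{result}

This implies the theorem of~\cite[Section 4.1]{JA}. That theorem assumes in addition that $f$ is $L$-Lipschitz and that $\Gamma$ is piecewise $C^{1,1}$, with tangent varying at rate at most $K_\Gamma$. Its bounds are obtained from ours by enlarging $Bl\gamma$ in three places. In the first logarithm and in the count for $U_\psi$ it becomes $Bl\gamma(1+R/\alpha)$, and in the ancilla count it becomes $(B\gamma+BK_\Gamma+L)l$.

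The proof has three steps.
\begin{enumerate}
\item For a suitable random integer $J$, the function $1/\sin\theta$ equals a constant times $\E\sin((2J+1)\theta)$ on $[\delta,\pi/2]$.
\item A Grover-type iteration with $j$ rounds turns a singular value $\sin\theta$ into $\sin((2j+1)\theta)$. Hence each resolvent, and therefore $f(A)$, is an exact average of blocks of such iterations.
\item We draw $M$ samples from this average and combine them with Hadamard gates.
\end{enumerate}
The only approximation is in the third step, and its mean square error is a variance.

\subsection{Related works}

The closest work is~\cite{JA}, which follows~\cite{TOSU22}; see also~\cite{TAWL}. It replaces the integral by a Riemann sum and bounds the error through the regularity of $f$, $\Gamma$ and the resolvent. It then inverts each shifted matrix by QSVT, and adds the results by a weighted linear combination of unitaries (LCU)~\cite{CW}. The inversion imports two theorems from~\cite{GSLW}: the existence of a bounded polynomial approximation to $1/x$, and the existence of phase factors that realize it. The multivariable sequel~\cite{JA2} keeps this plan. Other recent approaches to eigenvalue transformation include~\cite{GLS,NY,WLCL}. We know of no earlier proof of the theorem that avoids QSVT and quadrature estimates.

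Each of our ingredients has a precedent. Inverting a matrix by an LCU of Chebyshev polynomials is due to Childs, Kothari and Somma~\cite{CKS}. Their bound on the sum of the coefficients has a logarithmic factor, which the present theorem cannot afford. Boixo, Knill and Somma~\cite[Section II\,C]{BKS} obtained exact dephasing from random evolution times with weights $\sinc^4$, including integer times and variants with lighter tails. Lemma~\ref{lem:series} starts from their idea, and it controls the tail by the classical device of convolving many short intervals~\cite[Chapter 1]{Hor}. Lemma~\ref{lem:grover} rests on the Chebyshev identity behind qubitization~\cite{LC,GSLW}, which we reprove. Replacing an average of vectors by a sample is Maurey's empirical method~\cite{Pis}. It was used for linear combinations of Hamiltonian simulations in~\cite{LLLL}, and randomized block-encodings are studied in~\cite{AKTY}.

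Our contribution is the combination. We derive an exact series for the inverse with the right normalization, and we sample its index together with the point on the contour.

\subsection{Discussions}

Our success probability includes the random choice of the circuit. A bad choice is not always detected, and accuracy is guaranteed on the given input rather than in operator norm. Definition~\ref{def:problem} allows both. For readers who want a fixed circuit, Appendix~\ref{app:fixed} removes the sampling with the same query bounds and $\OO(\log(l\gamma))$ more qubits. The quadrature estimate of~\cite{JA} incurs this extra term as well.

Like the theorem it reproves, our result concerns queries and qubits. Outside that theorem, \cite{JA} also discusses gate counts for efficiently computable weights. We make no claim about gate counts: our circuit reads a table of $\OO((Bl\gamma/F\epsilon)^2)$ samples.

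\subsection{Organization}

Section~\ref{sec:prelim} proves the two lemmas. Section~\ref{sec:alg} builds the circuit, and Section~\ref{sec:state} completes the proof. Section~\ref{sec:obs}, on observable estimation, and Appendix~\ref{app:fixed} are by-products that the main theorem does not need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cauchy's formula and amplitude amplification}

We quote two standard facts. The first is Cauchy's formula~\cite{Hig},
\begin{equation}\label{eq:cauchy}
f(A)=\frac{1}{2\pi\mathrm{i}}\oint_\Gamma f(z)(zI-A)^{-1}\,\mathrm{d}z .
\end{equation}
In particular, $F\le\|f(A)\|\le Bl\gamma/(2\pi)$.

The second is amplitude amplification~\cite[Theorem 3]{BHMT}, stopped after three times its expected cost bound. Let $\mathcal{A}$ be a unitary and $\Pi$ a known projector, and suppose that $\|\Pi\mathcal{A}\ket{0}\|\ge p$ for a known $p>0$. Then $\OO(1/p)$ uses of $\mathcal{A}$ and $\mathcal{A}^\dagger$, on the same qubits, produce the normalization of $\Pi\mathcal{A}\ket{0}$ with probability at least $2/3$, and the procedure reports whether it succeeded.

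\subsection{An exact series for the inverse}

Write $\sinc x=(\sin x)/x$, with $\sinc 0=1$.

\begin{lemma}\label{lem:series}
Let $0<\delta\le1$ and let $m\ge1$ be an integer. There are a number $0<c\le 64/\delta$ and a random integer $J\ge0$ with $\Pr[J\ge 4m/\delta]\le 4^{3-m}$ such that
\begin{equation}\label{eq:series}
\frac{1}{\sin\theta}=c\,\E\sin\big((2J+1)\theta\big)\qquad\text{for all }\theta\in[\delta,\pi/2].
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be the density of a sum of independent uniform variables, four on $[-\frac{\delta}{4},\frac{\delta}{4}]$ and $2m$ on $[-\frac{\delta}{2m},\frac{\delta}{2m}]$. It is continuous and vanishes for $|x|\ge2\delta$. Its characteristic function is
\[
w(t)=\sinc^4\!\Big(\frac{\delta t}{4}\Big)\,\sinc^{2m}\!\Big(\frac{\delta t}{2m}\Big)\ \ge 0 .
\]
Since $2\delta<\pi$ and $w$ is summable, the Fourier series of $\rho$ on $[-\pi,\pi]$ gives $2\pi\rho(x)=\sum_{t\in\mathbb{Z}}w(t)\cos tx$. Thus $\rho$ is largest at $0$. It has mass one on an interval of length $4\delta$, so $Z:=2\pi\rho(0)\ge\pi/(2\delta)$.

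For $\theta\in[\delta,\pi/2]$ we have $\rho(2\theta)=0$, and therefore
\[
Z=\sum_{t\in\mathbb{Z}}w(t)(1-\cos2t\theta)=4\sum_{t\ge1}w(t)\sin^2t\theta
=4\sin\theta\sum_{t\ge1}w(t)\sum_{j=0}^{t-1}\sin\big((2j+1)\theta\big).
\]
The last step telescopes $\sin^2((j+1)\theta)-\sin^2(j\theta)=\sin\theta\,\sin((2j+1)\theta)$. So \eqref{eq:series} holds with
\[
c\,\Pr[J=j]=\frac4Z\sum_{t>j}w(t),\qquad c=\frac4Z\sum_{t\ge1}t\,w(t).
\]
The sums converge absolutely, and $c\le64/\delta$, because
\begin{equation}\label{eq:moment}
\frac4Z\sum_{t\ge1}t\,\sinc^4\!\Big(\frac{\delta t}{4}\Big)
\le\frac{8\delta}{\pi}\int_0^\infty\frac4\delta\min\Big\{1,\Big(\frac{4}{\delta t}\Big)^{3}\Big\}\,\mathrm{d}t
=\frac{192}{\pi\delta}<\frac{64}{\delta}.
\end{equation}
For $t>4m/\delta$ the second factor of $w(t)$ is at most $4^{-m}$. Hence \eqref{eq:moment} also gives
\[
c\,\Pr[J\ge4m/\delta]\le\frac4Z\sum_{t>4m/\delta}t\,w(t)\le\frac{4^{3-m}}{\delta}.
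\]
Finally, $c\ge1/\delta$ by \eqref{eq:series} at $\theta=\delta$.
\end{proof}

\subsection{Grover iterates}

Let $U$ be a unitary with $b$ ancilla qubits, let $V=\ket{0^b}\otimes I$, and let $X=V^\dagger UV$ be its block. Define
\begin{equation}\label{eq:grover}
S=2VV^\dagger-I,\qquad G=-SUSU^\dagger,\qquad Y_j=V^\dagger U^\dagger G^jV .
\end{equation}
Each $Y_j$ is a block of a unitary, so $\|Y_j\|\le1$.

\begin{lemma}\label{lem:grover}
If the singular values of $X$ lie in $[\delta,1]$, then $X^{-1}=c\,\E\,Y_J$, where $c$ and $J$ are given by Lemma~\ref{lem:series}.
\end{lemma}

\begin{proof}
Put $S'=USU^\dagger$, so that $G=-SS'$ and $G^{-1}=-S'S$. Using $SV=V$, we find $Y_0=X^\dagger$, $Y_{-1}=-X^\dagger$, and
\[
(G+G^{-1})V=-(S+I)S'V=-2V(V^\dagger S'V)=2V(I-2XX^\dagger).
\]
Hence $Y_{j+1}+Y_{j-1}=2Y_j(I-2XX^\dagger)$. Take a singular value decomposition $X=\sum_r\sin\theta_r\,u_rv_r^\dagger$ with $\theta_r\in[\delta,\pi/2]$. On $u_r$ the matrix $I-2XX^\dagger$ acts as $\cos2\theta_r$. The sequence $\sin((2j+1)\theta_r)\,v_r$ satisfies the same recurrence and initial conditions as $Y_ju_r$, so
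\begin{equation}\label{eq:svd}
Y_j=\sum_r\sin\big((2j+1)\theta_r\big)\,v_ru_r^\dagger .
\end{equation}
Now average over $J$ and apply \eqref{eq:series}.
\end{proof}

\section{Quantum algorithm}\label{sec:alg}

Set
\[
\beta=\alpha+R,\qquad \delta=\frac{1}{\beta\gamma},\qquad \Lambda=11\,Bl\gamma,\qquad D=\lceil4m/\delta\rceil,
\]
where the integer $m$ will be chosen in Section~\ref{sec:complexity}.

\subsection{The matrix function as an expectation}

Add two qubits to the ancillas of $U_A$. Let $P$ act on the first, with $P\ket0=\sqrt{R/\beta}\ket0+\sqrt{\alpha/\beta}\ket1$. For $z\in\Gamma$, let $Q_z$ be a unitary on the second with $\bra0Q_z\ket0=z/R$. Then
\[
U_z=P^\dagger\big(\ket0\!\bra0\otimes Q_z-\ket1\!\bra1\otimes U_A\big)P
\]
has $a+2$ ancillas and block $(zI-A)/\beta$. The singular values of this block lie in $[\delta,1]$; in particular $\delta\le1$. Let $G_z$ and $Y_j(z)$ be given by \eqref{eq:grover} with $U=U_z$. Lemma~\ref{lem:grover} yields
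\begin{equation}\label{eq:resolvent}
(zI-A)^{-1}=\frac c\beta\,\E\,Y_J(z).
\end{equation}

Parametrize $\Gamma$ by arc length, and let $\|f\|_1=\oint_\Gamma|f(z)|\,|\mathrm{d}z|\le Bl$. Independently of $J$, draw a point $z\in\Gamma$ with density $|f(z)|/\|f\|_1$. Let $\omega=f(z)z'/(\mathrm{i}|f(z)|)$, where $z'$ is the unit tangent, so that $|\omega|=1$ almost surely. Substituting \eqref{eq:resolvent} into \eqref{eq:cauchy} gives the exact formula
\begin{equation}\label{eq:key}
f(A)=\lambda\,\E\big[\omega\,Y_J(z)\big],\qquad\lambda=\frac{c\,\|f\|_1}{2\pi\beta}\le\frac{32}{\pi}Bl\gamma\le\Lambda .
\end{equation}

\subsection{The circuit}\label{sec:circuit}

Draw $M=2^q$ independent copies $(z_k,\omega_k,J_k)$ of $(z,\omega,J)$, and abort if some $J_k$ exceeds $D$. Otherwise add a register of $q$ qubits for the index $k$, and define
\[
\mathrm{SEL}=\sum_{k}\ket k\!\bra k\otimes\omega_k\,U_{z_k}^\dagger G_{z_k}^{J_k},\qquad
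W=(H^{\otimes q}\otimes I)\,\mathrm{SEL}\,(H^{\otimes q}\otimes I),
\]
where $H$ is the Hadamard gate. The block of $W$ in which all $a+2+q$ ancillas are zero is
\begin{equation}\label{eq:block}
\frac1M\sum_k\omega_k\,Y_{J_k}(z_k).
\end{equation}

The operator $\mathrm{SEL}$ costs $2D+1$ queries to $U_A$ and needs no further qubits. Indeed, $\sum_k\ket k\!\bra k\otimes U_{z_k}$ costs one query, since only the gate $Q_{z_k}$ depends on $k$. We run $D$ rounds of $G_{z_k}=(-S)U_{z_k}SU_{z_k}^\dagger$ on all branches $k$ at once. In round $j$, on the branches with $J_k<j$, we replace $S$ and $-S$ by the identity, so that the round does nothing there. Finally we apply $\omega_kU_{z_k}^\dagger$.

\section{Complexity analysis}\label{sec:complexity}

\subsection{State preparation}\label{sec:state}

Let $q$ be the least integer with $M=2^q\ge32\Lambda^2/(F\epsilon)^2$, and let $m=q+3$. Since $F\le Bl\gamma/(2\pi)$, we have $M\ge8$ and $q,m=\OO(\log\frac{Bl\gamma}{F\epsilon})$. Consider the vectors
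\[
\phi=f(A)\ket\psi,\qquad\widetilde\phi=\frac\lambda M\sum_k\omega_k\,Y_{J_k}(z_k)\ket\psi .
\]
By \eqref{eq:key}, $\widetilde\phi$ is the average of $M$ independent vectors, each with mean $\phi$ and norm at most $\Lambda$. Therefore
\[
\E\|\widetilde\phi-\phi\|^2\le\frac{\Lambda^2}{M}\le\frac{(F\epsilon)^2}{32}.
\]
By Markov's inequality, $\|\widetilde\phi-\phi\|>F\epsilon/2$ has probability at most $1/8$. By Lemma~\ref{lem:series} and the union bound, we abort with probability at most $M4^{3-m}=1/M\le1/8$. So with probability at least $3/4$ neither event occurs, and then
\[
\|\widetilde\phi\|\ge\frac F2,\qquad
\left\|\frac{\widetilde\phi}{\|\widetilde\phi\|}-\frac{\phi}{\|\phi\|}\right\|\le\frac{2\|\widetilde\phi-\phi\|}{\|\phi\|}\le\epsilon .
\]

Fix such a sample. By \eqref{eq:block}, the component of $WU_\psi\ket0$ with all ancillas zero is $\widetilde\phi/\lambda$, which has norm at least $F/(2\Lambda)$. Amplitude amplification returns $\widetilde\phi/\|\widetilde\phi\|$ with probability at least $2/3$, after $\OO(\Lambda/F)$ uses of $WU_\psi$ and its inverse. Each use makes one query to $U_\psi$ and $2D+1=\OO(m\beta\gamma)$ queries to $U_A$. The overall success probability is at least $\frac34\cdot\frac23=\frac12$. We have proved the following.

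\begin{theorem}\label{thm:main}
Let $\Gamma$ be a rectifiable simple closed curve of length $l$ in the disk $|z|\le R$, enclosing the eigenvalues of $A$. Let $f$ be holomorphic inside $\Gamma$ and continuous up to $\Gamma$, and suppose that $|f(z)|\le B$ and $\|(zI-A)^{-1}\|\le\gamma$ on $\Gamma$. Let $U_A$ be an $(\alpha,a,0)$-block-encoding of $A$, and let $0<F\le\|f(A)\ket\psi\|$ be known. Then a quantum circuit, drawn from a distribution that does not depend on the oracles, solves the problem of Definition~\ref{def:problem} using at most
\[
\OO\!\left(\frac{Bl\gamma^2(\alpha+R)}{F}\log\frac{Bl\gamma}{F\epsilon}\right)
\]
queries to $U_A$, $\OO(Bl\gamma/F)$ queries to $U_\psi$, and $a+2+\OO\big(\log\frac{Bl\gamma}{F\epsilon}\big)$ ancilla qubits.
\end{theorem}

\subsection{Observable estimation}\label{sec:obs}

Taking $M=2$ recovers the ancilla-efficient bound of~\cite[Section 4.2]{JA}. As there, we use the sampling scheme of Chakraborty~\cite{Cha}.

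\begin{proposition}
Let $\Gamma$, $f$ and $U_A$ be as in Theorem~\ref{thm:main}, and let $O$ be a Hermitian observable that we can measure. Let $\Phi$ be known, with $0<\|f(A)\|\le\Phi\le Bl\gamma/(2\pi)$, and let $0<\epsilon<\|O\|\Phi^2$ and $0<\xi<1$. Then $\bra\psi f(A)^\dagger Of(A)\ket\psi$ can be estimated within $\epsilon$, with probability at least $1-\xi$, from $\OO(\|O\|^2(Bl\gamma)^4\epsilon^{-2}\ln(2/\xi))$ runs. Each run uses $a+3$ ancilla qubits, one query to $U_\psi$, and $\OO(\gamma(\alpha+R)\log(Bl\gamma\|O\|\Phi/\epsilon))$ queries to $U_A$.
\end{proposition}

For $\epsilon\ge\|O\|\Phi^2$ the estimate $0$ already suffices.

\begin{proof}
Let $\zeta=\epsilon/(6\|O\|\Phi)\le\Phi$, and take the least $m$ with $4^{3-m}\Lambda\le\zeta$. By \eqref{eq:key}, the matrix $g=\lambda\,\E[\mathbf 1_{J\le D}\,\omega Y_J(z)]$ is within $\zeta$ of $f(A)$. Replacing $f(A)$ by $g$ therefore changes the target by at most $3\|O\|\Phi\zeta=\epsilon/2$.

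In each run draw two fresh samples, and record $0$ if either has $J_k>D$. Otherwise apply $\mathrm{SEL}$ to $\ket+\ket{0^{a+2}}\ket\psi$, measure $\sigma_x\otimes\ket{0^{a+2}}\!\bra{0^{a+2}}\otimes O$, and record $\lambda^2$ times the outcome. Given the samples, the outcome has mean $\operatorname{Re}\bra\psi(\omega_0Y_{J_0}(z_0))^\dagger O\,\omega_1Y_{J_1}(z_1)\ket\psi$. By independence, the record has mean $\bra\psi g^\dagger Og\ket\psi$, and its modulus is at most $\Lambda^2\|O\|$. By Hoeffding's inequality, the average of $\lceil8\Lambda^4\|O\|^2\epsilon^{-2}\ln(2/\xi)\rceil$ records is within $\epsilon/2$ of this mean with probability at least $1-\xi$.
\end{proof}

\appendix

\section{A circuit without sampling}\label{app:fixed}

One can round the variables in \eqref{eq:key} instead of sampling them.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, there is a fixed circuit that block-encodes $f(A)$ with normalization at most $\Lambda$ and operator norm error at most $F\epsilon/2$. It uses $\OO(\gamma(\alpha+R)\log\frac{Bl\gamma}{F\epsilon})$ queries to $U_A$ and $a+2+\OO\big(\log\frac{B(l\gamma)^2}{F\epsilon}\big)$ ancilla qubits.
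\end{proposition}

\begin{proof}
Let $\eta=F\epsilon/(6\Lambda)$, and take the least $m$ with $4^{3-m}\le\eta$. We make three changes to the right-hand side of \eqref{eq:key}, each of which moves it by at most $\Lambda\eta$.

First, cut $\Gamma$ into $n=\lceil l\gamma/\eta\rceil$ arcs of equal length, and replace $Y_J(z)$ by $Y_J(\hat z)$, where $\hat z$ is the initial point of the arc containing $z$. By the resolvent identity, the resolvent changes by at most $\gamma^2|z-\hat z|\le\gamma\eta$. By \eqref{eq:resolvent}, the right-hand side of \eqref{eq:key} changes by at most $Bl\gamma\eta$.

Second, discard the event $J>D$, which has probability at most $\eta$.

Third, round $J$ down to a multiple $\hat J$ of $h=\lceil\eta/(\delta l^2\gamma^2)\rceil$. Cauchy's formula for the function $s\mapsto\hat z-s$, whose modulus on $\Gamma$ is at most $l/2$, gives $\|\hat zI-A\|\le l^2\gamma/(4\pi)$. Since $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$, the angles in \eqref{eq:svd} are at most $\delta l^2\gamma^2/8$. Hence $\|Y_J(\hat z)-Y_{\hat J}(\hat z)\|\le2(h-1)\delta l^2\gamma^2/8\le\eta$.

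What remains is a finite sum $\lambda\sum_kb_kY_{j_k}(z_k)$ within $F\epsilon/2$ of $f(A)$, with $j_k\le D$ and $0<\|b\|_1\le1$. It has at most $n(1+D/h)\le n(1+5ml^2\gamma^2/\eta)$ terms. This number is polynomial in $l\gamma/\eta$, because $l\gamma\ge2\pi$ by \eqref{eq:cauchy} with $f=1$. In the circuit of Section~\ref{sec:circuit}, let $\omega_k$ be the phase of $b_k$, and replace the two layers of Hadamard gates by a unitary preparing $\sum_k\sqrt{|b_k|/\|b\|_1}\ket k$ and its inverse.
\end{proof}

Amplitude amplification, as in Section~\ref{sec:state}, then gives the query bounds of Theorem~\ref{thm:main}, and every failure is detected.

The extra $\OO(\log(l\gamma))$ qubits are also needed by the argument of~\cite{JA}. Its quadrature bound falls below $F\epsilon$ only with $\Omega(B(l\gamma)^2/(F\epsilon))$ nodes, and the ancilla count stated there does not always absorb the logarithm of this number. For example, take $A=s\ket0\!\bra1$ with $s$ large, $\ket\psi=\ket1$, $f(z)=z$, and the unit circle as $\Gamma$. Then $F=s$ and we may take $\gamma=s+1$. The stated count is $a+2+\OO(\log(1/\epsilon))$, whereas the quadrature bound asks for $\Omega(s/\epsilon)$ nodes. Theorem~\ref{thm:main} meets the stated count in all cases.

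\end{document}
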